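\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\Haus}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Optimal martingale transport from general first marginals]{Extremal structure of optimal martingale transport plans: the sharp condition on the first marginal}
\author{Claude}
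\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\pi$ maximize or minimize the mean distance travelled among the martingale plans with marginals $\mu$ and $\nu$ on $\R^d$. Ghoussoub, Kim and Lim showed that the support of almost every conditional law $\pi_x$ consists of extreme points of its convex hull, provided $\mu$ is absolutely continuous and the dual problem is attained. We find all measures $\mu$ for which this conclusion holds for every $\nu$, with no attainment hypothesis. They are the measures that vanish on \emph{needle sets}, a class of Nikodym-type sets defined without reference to the cost. If $\mu$ charges a needle set, then for a suitable $\nu$ no martingale plan at all has the property. The condition holds for absolutely continuous measures. It also holds for certain singular measures carried by sets of Hausdorff dimension $d-1$, which is the least possible, and it fails for some measures of dimension $d$. When the dual problem is attained, or the marginals are compactly supported and in subharmonic order, it is enough that $\mu$ vanish on Lipschitz hypersurfaces.
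\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

All probability measures on $\R^d$ in this paper have finite first moment. For two such measures, $MT(\mu,\nu)$ denotes the set of couplings $d\pi(x,y)=d\pi_x(y)\,d\mu(x)$ of $\mu$ and $\nu$ in which $\pi_x$ has barycenter $x$. By Strassen's theorem \cite{Str}, such plans exist exactly when $\mu$ precedes $\nu$ in the convex order, written $\mu\le_C\nu$. We consider the problem
\begin{equation}\label{MOT}
\text{Minimize}\quad \int c(x,y)\,d\pi(x,y)\quad\text{over }\pi\in MT(\mu,\nu).
\end{equation}
The costs of main interest are $c(x,y)=|x-y|$, the \emph{minimization problem}, and $c(x,y)=-|x-y|$, the \emph{maximization problem}. On the line they give the model-free price bounds for a forward start straddle.

A nontrivial martingale plan must split mass. The following property says that it does so economically.

\begin{definition}
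A closed set $S\subseteq\R^d$ is \emph{extremal} if $S=\Ext(\conv S)$, that is, if no point of $S$ is a convex combination of other points of $S$. Let $\pi_x^\circ$ be the restriction of $\pi_x$ to $\R^d\setminus\{x\}$. A plan $\pi$ has the \emph{extreme point property at $x$} if $\supp\pi_x$ is extremal (maximization problem), or if $\supp\pi_x^\circ$ is extremal (minimization problem). It has the \emph{extreme point property} if this holds at $\mu$-almost every $x$.
\end{definition}

The mass that stays at rest has to be discarded for minimizers, already on the line. If $\mu\wedge\nu=0$, as is often assumed for that problem, then $\pi^\circ_x=\pi_x$ almost everywhere. In dimension one an extremal set has at most two points, and the situation is well understood.

\begin{theorem}[Hobson--Neuberger \cite{HN}, Hobson--Klimmek \cite{HK}, Beiglb\"ock--Juillet \cite{BJ}]\label{th:line}
If $d=1$, $c=\pm|x-y|$ and $\mu$ has no atoms, then the solution of \eqref{MOT} has the extreme point property.
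\end{theorem}

In higher dimensions, Lim \cite{Lim} treated radially symmetric marginals, and Ghoussoub, Kim and Lim \cite{GKL} approached the general case through duality. We use their terminology. For $\Gamma\subseteq\R^d\times\R^d$, the sets $X_\Gamma$, $Y_\Gamma$ are the two projections of $\Gamma$ and $\Gamma_x$ is its fiber over $x$. The relative interior of $\conv S$ is denoted by $IC(S)$.

\begin{definition}
Functions $\alpha:X\to\R$, $\gamma:X\to\R^d$, $\beta:Y\to\R$ form an \emph{admissible triple} on $X\times Y$ if their \emph{gap}
\[
F(x,y):=c(x,y)+\alpha(x)+\gamma(x)\cdot(y-x)-\beta(y)
\]
is nonnegative there. A set $\Gamma$ is a \emph{$c$-contact layer} if the gap of some admissible triple on $X_\Gamma\times Y_\Gamma$ vanishes on $\Gamma$. It is \emph{martingale supporting} if $x\in IC(\Gamma_x)$ for all $x\in X_\Gamma$.
\end{definition}

If the dual of \eqref{MOT} is attained, every solution is concentrated on a contact layer. The main structural result of \cite{GKL} is the following.

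\begin{theorem}[{Ghoussoub--Kim--Lim \cite[Theorem 2.4]{GKL}}]\label{th:GKL}
Let $c=\pm|x-y|$ and let $\Gamma$ be a martingale supporting $c$-contact layer, disjoint from the diagonal in the case of minimization. Then $\overline{\Gamma_x}$ is extremal for $\Leb^d$-almost every $x\in X_\Gamma$. Hence solutions of \eqref{MOT} have the extreme point property if $\mu\ll\Leb^d$ and the dual problem is attained.
\end{theorem}

Conjecture 1 of \cite{GKL} states that attainment is unnecessary when $\mu\ll\Leb^d$. For compactly supported marginals it is proved there when $d=2$, and for marginals in subharmonic order whose potentials are strictly ordered. De March \cite{DM} later obtained a first order condition on $\supp\pi_x$ for general costs. He used the irreducible convex paving of De March and Touzi \cite{DT} (see also Ob\l\'oj and Siorpaes \cite{OS}), and assumed that the conditional measures of $\mu$ on the components of the paving are absolutely continuous.

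Theorem \ref{th:line} shows that absolute continuity is not the natural hypothesis even for $d=1$. In classical transport, McCann \cite{McC} extended Brenier's theorem to a large class of singular measures, and Gigli \cite{Gig} identified the exact class. Here we answer the corresponding question for martingale transport.

\medskip
\noindent{\bf Question.} \emph{For which $\mu$ do the solutions of \eqref{MOT} have the extreme point property for every $\nu\ge_C\mu$?}
\medskip

Under dual attainment the classical picture survives. We show that the exceptional set in Theorem \ref{th:GKL} is covered by countably many Lipschitz hypersurfaces (Theorem \ref{th:layer}). Without attainment it breaks down, and not even full Hausdorff dimension of $\mu$ is sufficient. Our main result, Theorem \ref{th:main}, is that the necessary and sufficient condition is that $\mu$ vanish on needle sets. The condition is the same for maximization and minimization. It holds whenever $\mu\ll\Leb^{d-1}\otimes\rho$ with $\rho$ atomless. This one example contains both Theorem \ref{th:line} (take $d=1$) and Conjecture 1 of \cite{GKL} (take $\rho=\Leb^1$).

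Rademacher's theorem, on which \cite{GKL} and \cite{DM} rely, says nothing about a singular $\mu$. We replace it by an inequality between two fibers, in the spirit of Zaj\'\i\v cek's theorem on the points where a monotone operator is multivalued \cite{Zaj}. It shows that the exceptional set is contained in hypersurfaces inside each irreducible component. Short segments transversal to these hypersurfaces then turn it into a needle set. Several tools come from earlier work. Koml\'os' theorem is applied to nearly optimal dual triples in \cite{GKL,BNT}. Sequences of convex functions that become affine along components are the basis of \cite{OS,DT}. Our estimate on the size of needle sets compares the cross-sections of a family of segments, as Caravenna and Daneri \cite{CD} do for the faces of one convex function. The smooth families used for this are the comonotone allocations of Carlier, Dana and Galichon \cite{CDG}.

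Section \ref{s:main} states the results. Section \ref{s:two} contains the two-point inequality, and Section \ref{s:layer} applies it to contact layers. Section \ref{s:comp} extends it to the irreducible components, and Section \ref{s:full} treats components of full dimension. The main theorem is proved in Section \ref{s:needle}. Section \ref{s:size} and the appendix concern the size of needle sets.

\section{Main results}\label{s:main}

A \emph{Lipschitz hypersurface} is the graph of a Lipschitz function over a hyperplane, and a point when $d=1$. We begin with the setting of Theorem \ref{th:GKL}.

\begin{theorem}[\bf The exceptional set of a contact layer]\label{th:layer}
Let $c=\pm|x-y|$.
\begin{enumerate}
\item If $\Gamma$ is as in Theorem \ref{th:GKL}, then the set of $x\in X_\Gamma$ for which $\overline{\Gamma_x}$ is not extremal is covered by countably many Lipschitz hypersurfaces.
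\item If $\mu$ vanishes on Lipschitz hypersurfaces, then every $\pi\in MT(\mu,\nu)$ concentrated on a $c$-contact layer has the extreme point property.
\end{enumerate}
\end{theorem}

Example \ref{ex:plane} shows that the exceptional set can be a hyperplane. To go beyond dual attainment we need the irreducible paving.

\begin{theorem}[{De March--Touzi \cite[Theorem 2.1]{DT}}]\label{th:DT}
Let $\mu\le_C\nu$. There are $\hat\pi\in MT(\mu,\nu)$ and a Borel set $X_0$ with $\mu(X_0)=1$ such that the sets $C(x):=IC(\supp\hat\pi_x)$, $x\in X_0$, have the following properties. Each $C(x)$ contains $x$, and any two of them are equal or disjoint. For every $\pi\in MT(\mu,\nu)$ one has $\supp\pi_x\subseteq\overline{C(x)}$ for $\mu$-almost every $x$.
\end{theorem}

The sets $C(x)$ are the \emph{components} of $(\mu,\nu)$. We write $W_x$ for the linear span of $C(x)-x$ and $P_x$ for the orthogonal projection onto $W_x$. Shrinking $X_0$, we assume that $x\mapsto\hat\pi_x$ is Borel on $X_0$ and that $\hat\pi_x$ has barycenter $x$ there.

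\begin{theorem}[\bf Open components and subharmonic order]\label{th:full}
Let $\pi$ solve \eqref{MOT} with $c=\pm|x-y|$.
\begin{enumerate}
\item If $\mu$ vanishes on Lipschitz hypersurfaces, then $\pi$ has the extreme point property at $\mu$-almost every $x$ with $\dim C(x)=d$.
\item If moreover $\mu,\nu$ have compact support and $\int f\,d\mu\le\int f\,d\nu$ for all continuous subharmonic $f$ on $\R^d$, then $\pi$ has the extreme point property.
\item If $d\ge2$ and $\mu$ is any measure without atoms, then for $\mu$-almost every $x$ the set $\supp\pi_x$ lies in the zero set of a nonzero polynomial of degree at most four. In particular it has Hausdorff dimension at most $d-1$.
\end{enumerate}
\end{theorem}

This extends Theorem 2.5 and Corollary 2.13 of \cite{GKL}, where $\mu\ll\Leb^d$. In (3) the atoms cannot be allowed, as $\mu=\delta_0$ shows. We now describe the obstruction in the general case.

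\begin{definition}\label{def:needle}
A compact set $A\subseteq\R^d$ is a \emph{needle set} if there is a continuous map $v:A\to\R^d\setminus\{0\}$ whose \emph{needles} $I_x:=[x-v(x),x+v(x)]$ have the following property. For every $\eps>0$ there are affine functions $L_x:\R^d\to\R$, depending continuously on $x\in A$, such that
\begin{equation}\label{needle}
L_x-L_{x'}\ \ge\ |x-x'|-\eps\quad\text{on }I_x,\qquad\text{for all }x,x'\in A.
\end{equation}
\end{definition}

Thus the convex function $\max_xL_x$ is affine up to $\eps$ along each needle, and bends by a definite amount between different needles. Adding \eqref{needle} to the same inequality with $x$ and $x'$ exchanged shows that the needles are pairwise disjoint. Property \eqref{needle} persists if we pass to a compact subset of $A$ or shorten the needles, and similarities map needle sets to needle sets. On the line, points are needle sets and needle sets are finite.

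\begin{theorem}[\bf Characterization of the first marginals]\label{th:main}
For a probability measure $\mu$ on $\R^d$ the following are equivalent.
\begin{enumerate}
\item $\mu$ vanishes on every needle set.
\item For every $\nu\ge_C\mu$, every solution of the maximization problem has the extreme point property.
\item For every $\nu\ge_C\mu$, every solution of the minimization problem has the extreme point property.
\item For every $\nu\ge_C\mu$ there is some $\pi\in MT(\mu,\nu)$ such that $\supp\pi^\circ_x$ is extremal for $\mu$-almost every $x$.
\end{enumerate}
\end{theorem}

Condition (1) also gives the first order condition of \cite[Theorem 2.2(i)]{DM} along the components, with no hypothesis on conditional measures.

\begin{theorem}[\bf General costs]\label{th:cost}
Let $c$ be Lipschitz on $\R^d\times\R^d$, and suppose that $\nabla_xc$ exists and is continuous off the diagonal. If $\mu$ vanishes on needle sets and $\pi$ solves \eqref{MOT}, then for $\mu$-almost every $x$ the map $y\mapsto P_x\nabla_xc(x,y)$ agrees on $\supp\pi_x\setminus\{x\}$ with an affine map.
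\end{theorem}

The next result makes condition (1) concrete. The \emph{tube} with axis a segment $J$ and radius $\delta$ is the set $\{y:\dist(y,J)\le\delta\}$. We call it an \emph{$r$-tube} if both $\delta$ and the length of $J$ are at most $r$.

\begin{theorem}[\bf The size of needle sets]\label{th:size}
Let $d\ge2$.
\begin{enumerate}
\item For every needle set $A$ there is $K<\infty$ such that, for every $r>0$, $A$ is covered by finitely many $r$-tubes whose radii satisfy $\sum_j\delta_j^{d-1}\le K$. Each axis can be taken to make an angle at most $r$ with some needle of $A$.
\item If $\mu$ charges the graph of a Borel function over a hyperplane, or a Borel set of finite $\Haus^{d-1}$ measure, then $\mu$ charges a needle set.
\item If $d=2$, then $\mu$ charges a needle set if and only if it charges a compact set whose points are the midpoints of a continuous family of pairwise disjoint nondegenerate segments.
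\end{enumerate}
\end{theorem}

Statement (3) is false in $\R^3$. Needle sets are Lebesgue null by (1), whereas the Nikodym set of Ambrosio, Kirchheim and Pratelli \cite{AKP} has positive measure.

\begin{corollary}\label{cor}
The four statements of Theorem \ref{th:main} hold in each of the following cases.
\begin{enumerate}
\item $\mu\ll\Leb^{d-1}\otimes\rho$, where $\rho$ is an atomless Radon measure on $\R$.
\item $d\ge2$ and $\mu(T)\le\omega(r)\delta^{d-1}$ for all small $r$ and all $r$-tubes $T$ of radius $\delta$, where $\omega(r)\to0$ as $r\to0$.
\end{enumerate}
\end{corollary}

We close with three examples, in which $d\ge2$.

\begin{example}\label{ex:plane}
Write $y=(\bar y,y_d)$, let $H=\{x_d=0\}$, and put $\Gamma=\{(x,x+te_d):x\in H,\ 1\le|t|\le2\}$. The functions
\[
|x-y|-|y_d|\qquad\text{and}\qquad -|x-y|+\max(|y_d|,1)+\tfrac12|\bar y-\bar x|^2
\]
are nonnegative on $H\times\R^d$ and vanish on $\Gamma$. They are gaps of admissible triples for $|x-y|$ and $-|x-y|$ respectively. So $\Gamma$ is a martingale supporting contact layer for both costs, and none of its fibers is extremal.
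\end{example}

\begin{example}
Let $h$ be a gauge function with $h(r)=o(r^{d-1})$. Take a Cantor set $E\subseteq\R$ whose $n$-th generation has $2^n$ intervals of length $l_n$, where $2^nl_n^{1-d}h(\sqrt d\,l_n)\to0$. Then $[0,1]^{d-1}\times E$ is null for the Hausdorff measure with gauge $h$. By Corollary \ref{cor}(1) it carries a measure satisfying the conditions of Theorem \ref{th:main}. By Theorem \ref{th:size}(2), no Borel set of $\sigma$-finite $\Haus^{d-1}$ measure carries one. The threshold $r^{d-1}$ is therefore exact.
\end{example}

\begin{example}
Let $w$ be uniform on $[0,1]^{d-1}$, let $b_i$ be the $i$-th binary digit of $w_1$, and let $\mu$ be the law of $(w,\sum_{j\ge1}2^{-j}b_{j^2})$. A dyadic cube of side $2^{-n}$ has mass at most $2^{-dn+\sqrt n}$, so $\mu$ vanishes on all sets of Hausdorff dimension less than $d$. But $\mu$ lives on a graph, so the statements of Theorem \ref{th:main} fail. In particular, Theorem \ref{th:layer}(2) does not extend to all optimal plans.
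\end{example}

\begin{remark}
The proofs of Theorems \ref{th:layer}, \ref{th:full}(1)--(2) and \ref{th:main} use the form of the cost only through Lemma \ref{lem:extremal}. These results therefore hold for every strictly convex norm that is $C^1$ away from the origin. In Theorem \ref{th:layer} the dimension $d-1$ is optimal, but we do not determine which hypersurfaces can occur.
\end{remark}

\section{A two-point inequality for admissible triples}\label{s:two}

In this section $c$ is Lipschitz on $\R^d\times\R^d$.

\begin{definition}
Let $m$ be a probability measure with barycenter $x$. Let $\Sigma(m)$ be the set of probability measures $\sigma$ with barycenter $x$ such that $\sigma\le Mm$ for some constant $M$. For $\eta,r>0$, let $D_{\eta,r}(m)$ be the set of $p\in\R^d$ for which some $\sigma\in\Sigma(m)$ satisfies
\begin{equation}\label{super}
\int[c(x+h,y)-c(x,y)]\,d\sigma(y)\le p\cdot h+\eta|h|\qquad\text{for all }|h|\le r.
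\end{equation}
Let $D(m)$ be the set of $p$ such that, for some $\sigma\in\Sigma(m)$, the left side of \eqref{super} is at most $p\cdot h+o(|h|)$ as $h\to0$.
\end{definition}

We will pass to rational parameters by means of the obvious implication
\begin{equation}\label{rational}
\bar p\in D(m),\ \ |p-\bar p|<\eta\quad\Longrightarrow\quad p\in D_{\eta,r}(m)\ \text{ for all small }r.
\end{equation}

\begin{lemma}\label{lem:two}
Let $F$ be the gap of an admissible triple on $X\times Y$, and let $x,x'\in X$. If $\sigma,\sigma'$ are probability measures concentrated on $Y$, with barycenters $z,z'$, then
\[
(\gamma(x')-\gamma(x))\cdot(z'-z)\le\int[c(x',\cdot)-c(x,\cdot)]\,d(\sigma-\sigma')+\int F(x,\cdot)\,d\sigma+\int F(x',\cdot)\,d\sigma',
\]
whenever the last two integrals are defined in $[0,\infty]$.
\end{lemma}

\begin{proof}
Put $\Delta=c(x',\cdot)-c(x,\cdot)$. On $Y$, the function $F(x',\cdot)-F(x,\cdot)-\Delta$ agrees with an affine function $\Lambda$ with gradient $\gamma(x')-\gamma(x)$. Since $F\ge0$,
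\[
-F(x,\cdot)-\Delta\ \le\ \Lambda\ \le\ F(x',\cdot)-\Delta\qquad\text{on }Y.
\]
Integrate the left inequality against $\sigma$ and the right one against $\sigma'$, and subtract.
\end{proof}

\begin{lemma}\label{lem:cone}
Let $m,m'$ have barycenters $x,x'$ with $|x-x'|\le r$. Suppose that vectors $g,g'$ with $|g-g'|\le\eta$ satisfy
\begin{equation}\label{twopoint}
(g'-g)\cdot(x'-x)\le\int[c(x',\cdot)-c(x,\cdot)]\,d(\sigma-\sigma')\qquad\text{for all }\sigma\in\Sigma(m),\ \sigma'\in\Sigma(m').
\end{equation}
Then $|(p-q)\cdot(x'-x)|\le3\eta|x'-x|$ for all $p,q\in D_{\eta,r}(m)\cap D_{\eta,r}(m')$.
\end{lemma}

\begin{proof}
Let $h=x'-x$. Choose $\sigma$ as in \eqref{super} for $p$ and $m$, and $\sigma'$ for $q$ and $m'$. Then \eqref{twopoint} gives $-\eta|h|\le(p-q)\cdot h+2\eta|h|$. Now exchange $p$ and $q$.
\end{proof}

The next two lemmas describe $\supp m$ when $D(m)$ is small. They are derivative-free versions of arguments in \cite[Section 4]{GKL} and \cite{DM}. As before, $m^\circ$ is the restriction of $m$ to $\R^d\setminus\{x\}$.

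\begin{lemma}\label{lem:affine}
Suppose that $\nabla_xc$ exists and is continuous off the diagonal. Let $m$ have barycenter $x$, and let $\xi\in\R^d$ be such that $p\mapsto\xi\cdot p$ takes at most one value on $D(m)$. Then $\xi\cdot\nabla_xc(x,\cdot)$ agrees with an affine function on $\supp m\setminus\{x\}$.
\end{lemma}

\begin{proof}
We may assume $m\ne\delta_x$. The normalization $\bar m$ of $m^\circ$ has barycenter $x$. Let $\theta\in L^\infty(\bar m)$ satisfy $\int\theta\,d\bar m=0$ and $\int\theta(y)\,y\,d\bar m(y)=0$. For small $|s|$ we have $(1+s\theta)\bar m\in\Sigma(m)$. By dominated convergence,
\[
\int\nabla_xc(x,y)(1+s\theta(y))\,d\bar m(y)\in D(m).
\]
Hence $\int\theta\;\xi\cdot\nabla_xc(x,\cdot)\,d\bar m=0$. A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. So $\xi\cdot\nabla_xc(x,\cdot)$ equals an affine function $\bar m$-almost everywhere, and by continuity on $\supp m\setminus\{x\}$.
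\end{proof}

\begin{lemma}\label{lem:extremal}
Let $c(x,y)=\pm N(y-x)$, where $N$ is a strictly convex norm that is $C^1$ off the origin. Let $m$ have barycenter $x$, and let $P$ be the orthogonal projection onto a subspace $W$ with $m(x+W)=1$. If $PD(m)$ has at most one element, then $\supp m^\circ$ is extremal. If the sign is negative, then $\supp m$ is extremal as well.
\end{lemma}

\begin{proof}
We may assume $x=0$ and $m\ne\delta_0$. Put $S=\supp m\setminus\{0\}$. By Lemma \ref{lem:affine} there are a matrix $M$ and a vector $b$ such that
\begin{equation}\label{Mb}
P\nabla N(z)=Mz+b\qquad\text{for }z\in S.
\end{equation}
For nonzero $z,z'$ we have $\nabla N(z')\cdot z\le N(z)$. By strict convexity, equality holds exactly when $z$ and $z'$ lie on the same open ray from $0$.

The normalization of $m^\circ$ is centered. So $b$ is the mean of $P\nabla N$ under this measure, and the measure is not carried by a single ray. Therefore $b\cdot z<N(z)$ for $z\in W\setminus\{0\}$. By compactness there is $\kappa>0$ with
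\begin{equation}\label{strict}
N(z)-b\cdot z\ge\kappa|z|\qquad\text{for }z\in W.
\end{equation}
For $z\in S$ the left side equals $z\cdot Mz$. Thus $S$ stays away from $0$, and $S=\supp m^\circ$.

Suppose that $z_0\in S$ is a convex combination $\sum_{i\ge1}\lambda_iz_i$, with $\lambda_i>0$ and $z_i\in S\setminus\{z_0\}$. By \eqref{Mb}, $N(z_0)=\sum_i\lambda_i\nabla N(z_i)\cdot z_0$, so all $z_i$ lie on the ray through $z_0$. The affine map $s\mapsto sMz_0+b$ then takes the value $P\nabla N(z_0)$ at two different points. Hence $b=P\nabla N(z_0)$ and $b\cdot z_0=N(z_0)$, contrary to \eqref{strict}. So $S$ is extremal.

Finally, let the sign be negative and suppose $m(\{0\})>0$. Then $\delta_0\in\Sigma(m)$. Since $-N(h)\le p\cdot h$ for all $h$ when $p$ is small, $D(m)$ contains a neighborhood of $0$. This forces $W=\{0\}$, which contradicts $m\neq\delta_0$. So $m=m^\circ$.
\end{proof}

\section{The exceptional set of a $c$-contact layer}\label{s:layer}

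We use the following standard fact. If $e\ne0$ and $|e\cdot(x'-x)|\le\frac12|e||x'-x|$ for all $x,x'$ in a set, then the set lies in a Lipschitz hypersurface. Indeed, on that set the coordinate along $e$ is a Lipschitz function of the projection onto $e^\perp$, and this function can be extended to $e^\perp$.

\begin{proposition}\label{prop:layer}
Let $c$ be Lipschitz and let $\Gamma$ be a $c$-contact layer. For each $x$ in a set $X\subseteq X_\Gamma$, let $m_x$ be a probability measure concentrated on $\Gamma_x$ with barycenter $x$. Then the set of $x\in X$ for which $D(m_x)$ has more than one element is covered by countably many Lipschitz hypersurfaces.
\end{proposition}

\begin{proof}
Let $x$ be such a point. By \eqref{rational} there are rational $\eta,r>0$ and $p,q\in\mathbb Q^d$ with $|p-q|>6\eta$ and $p,q\in D_{\eta,r}(m_x)$. Fix $(p,q,\eta,r)$. Split the set of corresponding points $x$ into countably many pieces of diameter at most $r$, on each of which $\gamma$ oscillates by at most $\eta$.

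The gap $F(x,\cdot)$ vanishes $m_x$-almost everywhere. So Lemma \ref{lem:two} gives \eqref{twopoint} for $m_x,m_{x'}$, with $g=\gamma(x)$ and $g'=\gamma(x')$. By Lemma \ref{lem:cone}, any two points of one piece satisfy $|(p-q)\cdot(x'-x)|\le\frac12|p-q||x'-x|$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:layer}]
For (2), apply Proposition \ref{prop:layer} with $m_x=\pi_x$, and then Lemma \ref{lem:extremal} with $W=\R^d$.

For (1), let $x\in X_\Gamma$ and $y\in\Gamma_x$. Since $x\in IC(\Gamma_x)$, we have $x-s(y-x)\in\conv\Gamma_x$ for small $s>0$. So some finitely supported probability measure on $\Gamma_x$ has barycenter $x$ and charges $y$. Let $y$ run through a countable dense subset of $\Gamma_x$, and mix these measures with positive weights that decay fast enough to keep the first moment finite. The result is a measure $m_x$ concentrated on $\Gamma_x$, with barycenter $x$ and support $\overline{\Gamma_x}$. In the minimization case $m_x=m_x^\circ$. We conclude as before, noting that Proposition \ref{prop:layer} requires no measurability in $x$.
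\end{proof}

\section{Structure of optimal plans along the irreducible components}\label{s:comp}

We now replace a dual optimizer by a maximizing sequence. The absence of a duality gap will be used in the following form; see \cite{BHP}, \cite{Zae} and \cite[Lemma 5.3]{GKL}.

\begin{lemma}\label{lem:duality}
Let $\mu\le_C\nu$ and let $c$ be continuous with at most linear growth. Then \eqref{MOT} has a solution. For every solution $\pi$ there are Borel admissible triples $(\alpha_n,\gamma_n,\beta_n)$ on $\R^d\times\R^d$, with $\alpha_n\in L^1(\mu)$, $\beta_n\in L^1(\nu)$ and $\gamma_n$ bounded and continuous, whose gaps satisfy $\int F_n\,d\pi\le2^{-n}$.
\end{lemma}

The $\gamma_n$ need not converge. We will show that their increments inside a component stay bounded, by testing against perturbations of $\hat\pi_x$.

\begin{lemma}\label{lem:tilt}
The map $x\mapsto P_x$ is Borel on $X_0$. There is a Borel function $\tau:X_0\to(0,\infty)$ and there are probability measures $\sigma_{x,w}$, defined for $w\in W_x$ with $|w|\le\tau(x)$ and Borel in $(x,w)$, such that $\sigma_{x,w}$ has barycenter $x+w$ and
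\[
\tfrac12\hat\pi_x\le\sigma_{x,w}\le\tfrac32\hat\pi_x,\qquad \sigma_{x,w}+\sigma_{x,-w}=2\hat\pi_x .
\]
For these $w$ we have $x+w\in C(x)$.
\end{lemma}

\begin{proof}
Let $\psi(z)=z/(1+|z|)$ and
\[
\bar\psi_x=\int\psi(y-x)\,d\hat\pi_x(y),\qquad G_x=\int(y-x)\otimes\psi(y-x)\,d\hat\pi_x(y).
\]
The matrix $G_x$ is Borel in $x$, symmetric and positive semidefinite, and its range is $W_x$. So $P_x$ is Borel. Let $4\tau(x)$ be the least positive eigenvalue of $G_x$, with $\tau(x)=1$ if $G_x=0$. Taking the inverse on $W_x$, set
\[
d\sigma_{x,w}(y)=\bigl[1+G_x^{-1}w\cdot(\psi(y-x)-\bar\psi_x)\bigr]\,d\hat\pi_x(y).
\]
The stated properties of $\sigma_{x,w}$ follow directly. The last assertion holds because the barycenter of any probability measure $\sigma$ lies in $IC(\supp\sigma)$.
\end{proof}

In the rest of this section $c$ is $K$-Lipschitz and $\pi$ solves \eqref{MOT}. We fix a Borel version of $x\mapsto\pi_x$ with barycenter $x$ everywhere.

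\begin{proposition}\label{prop:cone}
For all $\eta,r>0$, $\mu$-almost all of $X_0$ can be split into countably many Borel pieces with the following property. If $x,x'$ lie in one piece and $C(x)=C(x')$, then
\[
|(p-q)\cdot(x'-x)|\le3\eta|x'-x|\qquad\text{for all }p,q\in D_{\eta,r}(\pi_x)\cap D_{\eta,r}(\pi_{x'}).
\]
\end{proposition}

\begin{proof}
Take the triples of Lemma \ref{lem:duality}, and put
\[
f_n(x)=\int F_n(x,\cdot)\,d\pi_x,\qquad \hat f_n(x)=\int F_n(x,\cdot)\,d\hat\pi_x .
\]
Then $f_n\to0$ $\mu$-almost everywhere. The integral of $F_n-c$ is the same for all plans in $MT(\mu,\nu)$, so $(\hat f_n)$ is bounded in $L^1(\mu)$.

The set $X_0$ is a countable disjoint union of Borel sets $B$, for each of which there is $\delta>0$ such that $B$ has diameter at most $\delta$ and $\tau\ge2\delta$ on $B$. It suffices to treat one such $B$ with $\mu(B)>0$. Consider the Borel map $V(x)=(P_x,\,x-P_xx)$, which encodes the affine hull of $C(x)$. For $x,x'\in B$ we have $V(x)=V(x')$ if and only if $C(x)=C(x')$, because the former gives $x'\in C(x)$ by Lemma \ref{lem:tilt}.

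Let $x,x'\in B$ have the same component, and let $w\in W_x$ with $|w|\le\delta$. Apply Lemma \ref{lem:two} with $\sigma=\hat\pi_x$ and $\sigma'=\sigma_{x',\,x+w-x'}$, whose barycenters are $x$ and $x+w$. Taking the supremum over $w$ gives
\begin{equation}\label{gammabound}
\delta\,|P_x(\gamma_n(x')-\gamma_n(x))|\le2K\delta+\hat f_n(x)+\tfrac32\hat f_n(x').
\end{equation}
Let $\mu_B$ be the normalized restriction of $\mu$ to $B$, and let $\mu^{V(x)}$ denote its conditional probabilities given $V$. Define
\[
g_n(x)=P_x\Bigl(\gamma_n(x)-\int\gamma_n\,d\mu^{V(x)}\Bigr).
\]
Integrating \eqref{gammabound} against $d\mu^{V(x)}(x')\,d\mu_B(x)$ shows that $(g_n)$ is bounded in $L^1(\mu_B)$. By Koml\'os' theorem \cite{Kom}, the arithmetic means of a subsequence converge to a finite Borel function $g$ on a Borel set $B'\subseteq B$ of full measure. We may assume that $f_n\to0$ on $B'$.

Now let $x,x'\in B'$ have the same component. Then $x'-x\in W_x$ and $V(x)=V(x')$, so
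\[
(g_n(x')-g_n(x))\cdot(x'-x)=(\gamma_n(x')-\gamma_n(x))\cdot(x'-x).
\]
Let $\sigma\le M\pi_x$ and $\sigma'\le M\pi_{x'}$ be probability measures with barycenters $x$ and $x'$. By Lemma \ref{lem:two}, the last expression is at most
\[
\int[c(x',\cdot)-c(x,\cdot)]\,d(\sigma-\sigma')+Mf_n(x)+Mf_n(x').
\]
Averaging along the subsequence and passing to the limit, we obtain \eqref{twopoint} for $\pi_x,\pi_{x'}$ and the vectors $g(x),g(x')$. Split $B'$ into Borel pieces of diameter at most $r$ on which $g$ oscillates by at most $\eta$, and apply Lemma \ref{lem:cone}.
\end{proof}

\begin{definition}
A Borel set $A\subseteq X_0$ is \emph{thin along the paving} if there is $e\in\R^d$ such that $P_xe\ne0$ for all $x\in A$ and
\begin{equation}\label{thin}
|e\cdot(x'-x)|\le\tfrac12|P_xe|\,|x'-x|\qquad\text{whenever }x,x'\in A\text{ and }C(x)=C(x').
\end{equation}
\end{definition}

Such a set meets each component inside a Lipschitz hypersurface of the affine hull of that component. The next statement holds for an arbitrary $\mu$.

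\begin{proposition}\label{prop:thin}
There are countably many sets $A_j$, thin along the paving, such that $P_xD(\pi_x)$ has at most one element for $\mu$-almost every $x\notin\bigcup_jA_j$.
\end{proposition}

\begin{proof}
Suppose that $P_xD(\pi_x)$ has two distinct elements. By \eqref{rational}, $x$ belongs to
\[
E=\{x\in X_0:\ p,q\in D_{\eta,r}(\pi_x),\ |P_x(p-q)|>6\eta\}
\]
for some rational $p,q,\eta,r$. The pairs $(x,\sigma)$ that satisfy $\sigma\in\Sigma(\pi_x)$ and \eqref{super} form a Borel subset of $\R^d\times\mathcal P_1(\R^d)$, where $\mathcal P_1(\R^d)$ is the Wasserstein space. Indeed, it is enough to use integers $M$, countably many test functions and rational $h$. Hence $E$ is analytic, and differs from a Borel subset by a $\mu$-null set. The intersections of this subset with the pieces of Proposition \ref{prop:cone} are thin along the paving, with $e=p-q$.
\end{proof}

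\section{When the components have full dimension}\label{s:full}

The $d$-dimensional components are disjoint open sets, so there are only countably many. This is what makes the hypotheses of Theorem \ref{th:full} sufficient.

\begin{proof}[\bf Proof of Theorem \ref{th:full}]
(1) Each set $A_j$ of Proposition \ref{prop:thin} meets each $d$-dimensional component inside a Lipschitz hypersurface, hence in a $\mu$-null set. Lemma \ref{lem:extremal} gives the claim.

(2) We use the balayage theorem \cite[Chapter XI]{Mey}. It states that if $\mathcal F$ is a convex cone of continuous functions on a compact metric space, containing the constants and stable under maxima, and if $\int f\,d\mu\le\int f\,d\nu$ for $f\in\mathcal F$, then some coupling $\tilde\pi$ of $\mu$ and $\nu$ satisfies $f(x)\le\int f\,d\tilde\pi_x$ almost everywhere for each $f\in\mathcal F$. Apply this to the continuous subharmonic functions on $\R^d$, restricted to a large closed ball. Testing with harmonic polynomials of degree at most two shows that $\tilde\pi\in MT(\mu,\nu)$, and that the covariance matrix of $\tilde\pi_x$ is a multiple of the identity. Hence $\tilde\pi_x=\delta_x$ for almost every $x$ with $\dim C(x)<d$.

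Let $Z$ be the complement of the union of the closures of the $d$-dimensional components. The boundary of an open convex set is covered by countably many Lipschitz hypersurfaces. So almost every $x\notin Z$ lies in a $d$-dimensional component, and no martingale plan charges $Z^c\times Z$. Applying this to $\tilde\pi$ gives $\nu|_Z=\mu|_Z$. Applying it to $\pi$ gives $\pi(Z\times Z)=\nu(Z)=\mu(Z)$. Thus $\pi|_{Z\times\R^d}$ is a martingale plan from $\mu|_Z$ to itself. Comparing second moments, we find $\pi_x=\delta_x$ for almost every $x\in Z$. Outside $Z$ we use (1).

(3) If $\dim C(x)<d$, then $\supp\pi_x$ lies in a hyperplane. So let $\dim C(x)=d$.

Suppose first that $D(\pi_x)$ lies in a hyperplane with normal $\xi\neq0$. By Lemma \ref{lem:affine} there are $a\in\R^d$ and $b\in\R$ such that
\[
(\xi\cdot z)^2-|z|^2(a\cdot z+b)^2=0\qquad\text{for all }z\in\supp\pi_x-x .
\]
If this polynomial were zero, we would have $a=0$ and $(\xi\cdot z)^2\equiv b^2|z|^2$. That is impossible for $d\ge2$.

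Otherwise $D(\pi_x)$ contains $d+1$ affinely independent points. By \eqref{rational} there are rational $\eta,r>0$ and rational $p_0,\dots,p_d\in D_{\eta,r}(\pi_x)$ such that $\max_i|(p_i-p_0)\cdot h|\ge4\eta|h|$ for all $h$. Fix these parameters. Each piece in Proposition \ref{prop:cone} contains at most one such $x$ in each component. So this case occurs only on a countable set, which is $\mu$-null.
\end{proof}

\section{Needle sets and the extreme point property}\label{s:needle}

There may be uncountably many components of lower dimension. A set that is thin along the paving can then be much larger than a hypersurface. We show that it is nevertheless made of needle sets, up to a null set.

\begin{proposition}\label{prop:extract}
A set that is thin along the paving of $(\mu,\nu)$ and has positive $\mu$-measure contains a needle set of positive $\mu$-measure.
\end{proposition}

\begin{proof}
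\emph{Step 1: the needles.} Let $e$ be as in \eqref{thin}. By Lusin's theorem there are $\delta>0$ and a compact subset $A$ of positive measure on which $\dim C(x)$ is constant, $\tau\ge\delta$, and
\[
v(x):=\delta\,\frac{P_xe}{|P_xe|}
\]
is continuous. The vector $v(x)$ depends only on $C(x)$. By Lemma \ref{lem:tilt}, the segment $I_x=[x-v(x),x+v(x)]$ lies in $C(x)$. For $h\in\R v(x)$ we have $|e\cdot h|=|P_xe||h|$, so \eqref{thin} gives
\begin{equation}\label{onepoint}
x,x'\in A,\quad C(x)=C(x'),\quad x'-x\in\R v(x)\qquad\Longrightarrow\qquad x=x'.
\end{equation}
In particular the segments $I_x$ are pairwise disjoint. Their union $U$ is compact, and the map $R:U\to A$ that sends $I_x$ to $x$ is continuous.

Let $\mu'$ be the normalized restriction of $\mu$ to $A$. Let $\pi^0$ be the plan with first marginal $\mu'$ and kernel $\frac12(\delta_{x-v(x)}+\delta_{x+v(x)})$, and let $\nu'$ be its second marginal.

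\emph{Step 2: every $\pi'\in MT(\mu',\nu')$ satisfies $R(y)=x$ almost everywhere.} For $y\in U$ put $\kappa_y=\sigma_{R(y),\,y-R(y)}$. This measure has barycenter $y$, and Lemma \ref{lem:tilt} gives
\[
\int\kappa_y\,d\nu'(y)=\int\hat\pi_x\,d\mu'(x).
\]
Therefore the kernel equal to $\int\kappa_y\,d\pi'_x(y)$ for $x\in A$, and to $\hat\pi_x$ for $x\notin A$, defines a plan in $MT(\mu,\nu)$. By Theorem \ref{th:DT}, $\kappa_y$ is concentrated on $\overline{C(x)}$ for $\pi'$-almost every $(x,y)$. Since $\kappa_y\ge\frac12\hat\pi_{R(y)}$, we get $C(R(y))\subseteq\overline{C(x)}$. These two components are relatively open convex sets of the same dimension, so they intersect. Hence
\begin{equation}\label{samecomp}
C(R(y))=C(x)\qquad\text{for }\pi'\text{-almost every }(x,y).
\end{equation}

Let $Q_x$ be the orthogonal projection onto $v(x)^\perp$. By \eqref{samecomp}, $Q_x=Q_{R(y)}$ $\pi'$-almost everywhere. The martingale property gives
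\[
\int|Q_x(y-x)|^2\,d\pi'=\int|Q_{R(y)}y|^2\,d\nu'(y)-\int|Q_xx|^2\,d\mu'(x).
\]
The right side is zero by the definition of $\nu'$. So, almost everywhere, both $y-x$ and $y-R(y)$ are multiples of $v(x)$. Now \eqref{onepoint} yields $R(y)=x$.

\emph{Step 3: the affine functions.} Extend $R$ to a bounded continuous map $\R^d\to\R^d$, and consider the cost $-|x-R(y)|$. By Step 2 all plans in $MT(\mu',\nu')$ have cost zero, so $\pi^0$ is optimal. Lemma \ref{lem:duality} provides gaps
\[
F_n(x,y)=-|x-R(y)|-L^n_x(y)-\beta_n(y)\ge0,\qquad L^n_x(y):=-\alpha_n(x)-\gamma_n(x)\cdot(y-x),
\]
with $F_n(x,x\pm v(x))\to0$ for $\mu'$-almost every $x$. By the theorems of Egorov and Lusin, there is a compact set $A'\subseteq A$ of positive measure on which this convergence is uniform and every $\alpha_n$ is continuous. For $x,x'\in A'$ and $y=x\pm v(x)$ we have $R(y)=x$, and so
\[
L^n_x(y)-L^n_{x'}(y)-|x-x'|=F_n(x',y)-F_n(x,y)\ge-F_n(x,y).
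\]
Given $\eps>0$, for large $n$ this is \eqref{needle} at both endpoints of $I_x$. Since $L^n_x-L^n_{x'}$ is affine, \eqref{needle} holds on all of $I_x$. Thus $A'$ is a needle set.
\end{proof}

For the converse, and again in the appendix, we use the definition of a needle set in the following form.

\begin{lemma}\label{lem:phi}
Let $A$ be a needle set and $\eps>0$. There are a Lipschitz convex function $\varphi$ on $\R^d$ and affine functions $\ell_x$, $x\in A$, such that
\begin{equation}\label{phi}
\varphi\ge\ell_x+\dist(\cdot,I_x)\ \text{ on }\R^d,\qquad\varphi\le\ell_x+\eps\ \text{ on }I_x .
\end{equation}
\end{lemma}

\begin{proof}
As $v$ is bounded and uniformly continuous, there is $\lambda>0$ such that
\[
|x-x'|+|v(x)-v(x')|\le\lambda|x-x'|+\eps/2\qquad\text{for }x,x'\in A.
\]
The left side bounds $\dist(\cdot,I_{x'})$ on $I_x$. Take $L_x$ as in \eqref{needle} with $\eps/(2\lambda)$ in place of $\eps$, and put $\ell_x=\lambda L_x$. Then $\ell_{x'}+\dist(\cdot,I_{x'})\le\ell_x+\eps$ on $I_x$. So $\varphi=\max_{x'\in A}[\ell_{x'}+\dist(\cdot,I_{x'})]$ has the required properties.
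\end{proof}

\begin{proposition}\label{prop:converse}
If $\mu$ charges a needle set, then there is $\nu\ge_C\mu$ with the following property. For every $\pi\in MT(\mu,\nu)$, the measure $\pi^\circ_x$ has four collinear atoms for all $x$ in a set of positive $\mu$-measure.
\end{proposition}

\begin{proof}
Let $A$ be a needle set with $a:=\mu(A)>0$, and let $U$ be the union of its needles. When $v$ is replaced by $sv$ with $s\downarrow0$, the compact set $U$ decreases to $A$. So we may assume that $\eta:=\mu(U\setminus A)<a/16$. Let $S=\{-1,-\frac12,\frac12,1\}$ and
\[
m_x=\frac14\sum_{s\in S}\delta_{x+sv(x)},\qquad\nu=\mu|_{A^c}+\int_Am_x\,d\mu(x).
\]
Then $\mu\le_C\nu$. Let $\pi\in MT(\mu,\nu)$, and let $\varphi$ be as in Lemma \ref{lem:phi}. By \eqref{phi},
\[
\int\varphi\,d(\nu-\mu)=\int_A\Bigl(\int\varphi\,dm_x-\varphi(x)\Bigr)d\mu(x)\le\eps a .
\]
On the other hand, $\int\varphi\,d\pi_x-\varphi(x)$ is nonnegative by Jensen's inequality. For $x\in A$ it is at least $\int\dist(\cdot,I_x)\,d\pi_x-\eps$, again by \eqref{phi}. Hence
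\[
\int_{A\times\R^d}\dist(y,I_x)\,d\pi(x,y)\le2\eps a .
\]
Since $\eps$ is arbitrary, $\pi_x(I_x)=1$ for almost every $x\in A$. It follows that $\pi(A^c\times U)=\nu(U)-a=\eta$.

For $s\in S$ let
\[
N_s=\{x\in A:\pi_x(\{x+sv(x)\})=0\},\qquad Y_s=\{x+sv(x):x\in N_s\}.
\]
These are Borel sets. The needles are disjoint, so $\pi(A\times Y_s)=0$. Therefore
\[
\tfrac14\mu(N_s)\le\nu(Y_s)=\pi(A^c\times Y_s)\le\eta .
\]
The four sets $N_s$ have total measure at most $16\eta<a$. At every other $x\in A$, the measure $\pi_x$ charges all four points $x+sv(x)$.
\end{proof}

\begin{proof}[\bf Proof of Theorems \ref{th:main} and \ref{th:cost}]
Suppose that $\mu$ vanishes on needle sets, and let $\pi$ solve \eqref{MOT} for a Lipschitz cost. By Proposition \ref{prop:extract}, the sets $A_j$ in Proposition \ref{prop:thin} are $\mu$-null. So for almost every $x$, the set $P_xD(\pi_x)$ has at most one element, and $\pi_x(x+W_x)=1$. Lemma \ref{lem:affine}, applied to a basis of $W_x$, gives Theorem \ref{th:cost}. Lemma \ref{lem:extremal} gives the implications (1)$\Rightarrow$(2) and (1)$\Rightarrow$(3) of Theorem \ref{th:main}.

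Each of (2) and (3) implies (4), because optimal plans exist and closed subsets of extremal sets are extremal. Finally, an extremal set contains no three collinear points, so Proposition \ref{prop:converse} shows that (4) implies (1).
\end{proof}

\section{The size of needle sets}\label{s:size}

Let $d\ge2$ and write points of $\R^d$ as $(w,t)\in\R^{d-1}\times\R$. Consider a continuous family of disjoint segments $I_x=[x-v(x),x+v(x)]$, with $v(x)\neq0$, indexed by a compact set $A$. We say that it is in \emph{standard position} if $A\subseteq\{|t|\le\frac12\}$ and each $I_x$ meets the hyperplanes $\{t=\pm1\}$ at points $(a_\pm(x),\pm1)$ with $|a_\pm(x)|\le1$. The map $x\mapsto(a_-(x),a_+(x))$ is then continuous and injective.

Given $x_0\in A$, apply a similarity that sends $x_0$ to $0$ and $v(x_0)$ to $2e_d$. This puts a compact neighborhood of $x_0$ in $A$ in standard position. So $A$ is a finite union of compact sets, each of which is in standard position after a similarity. We write $\lambda_\pm(t)=(1\pm t)/2$.

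Part (1) of Theorem \ref{th:size} is proved in the appendix. For the other two parts we use a simple criterion.

\begin{lemma}\label{lem:exact}
Let $I_x$, $x\in A$, be a continuous family of nondegenerate segments centered at the points of a compact set. Suppose that a continuous family of affine functions satisfies $L_x>L_{x'}$ on $I_x$ whenever $x\ne x'$. Then $A$ is a needle set.
\end{lemma}

\begin{proof}
By compactness, $L_x(y)-L_{x'}(y)$ has a positive lower bound over all $y\in I_x$ and $|x-x'|\ge\eps$. So a large multiple of $(L_x)$ satisfies \eqref{needle}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:size}(2) and (3)]
(2) Suppose that $\mu$ charges a Borel graph over $\R^{d-1}$. Then it charges a compact subset $A$ of the graph. For $x=(w_x,t_x)\in A$, take $v(x)=e_d$ and $L_x(w,t)=2w_x\cdot w-|w_x|^2$. On $I_x$ we have $L_x-L_{x'}=|w_x-w_{x'}|^2$, so Lemma \ref{lem:exact} applies.

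Next let $E$ be compact, with $\mu(E)>0$ and $\Haus^{d-1}(E)<\infty$. We reduce to the first case by a projection argument; compare \cite{BGS} for $\Haus^{d-1}$-null sets. For fixed $x$ and $n$, the map $y\mapsto(y-x)/|y-x|$ is Lipschitz on $E\cap\{|y-x|\ge1/n\}$. By Eilenberg's inequality \cite[2.10.25]{Fed}, its fiber over almost every $\theta\in S^{d-1}$ is finite. Let $G$ be the set of $(x,\theta)\in E\times S^{d-1}$ for which $E\cap\{x+s\theta:|s|\ge1/n\}$ is finite for all $n$. It is Borel, because the pairs for which this intersection has at least $k$ points form a $\sigma$-compact set. By Fubini's theorem there is $\theta$ such that $E'=\{x:(x,\theta)\in G\}$ satisfies $\mu(E')=\mu(E)$. Every line parallel to $\theta$ meets $E'$ in a countable set. By the Lusin--Novikov theorem \cite[Theorem 18.10]{Kec}, $E'$ is covered by countably many Borel graphs over $\theta^\perp$, and $\mu$ charges one of them.

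(3) Needles are disjoint, which gives one implication. For the other, we may assume that the segments are in standard position and $\mu(A)>0$. Put $s(x)=\frac12(a_-(x)+a_+(x))\in\R$. Disjoint segments that cross a planar strip are ordered. So $s$ is injective, and $a_\pm$ are strictly increasing continuous functions of $s\in s(A)$. Extend them linearly across the gaps of $s(A)$, and let
\[
l_s(w,t)=w-\lambda_-(t)a_-(s)-\lambda_+(t)a_+(s),\qquad L_x=\int_{\min s(A)}^{s(x)}l_s\,ds .
\]
On $I_x\cap\{|t|\le1\}$ the function $l_s$ has the sign of $s(x)-s$. Hence $L_x>L_{x'}$ there for $x'\ne x$. Shorten the segments so that they lie in the strip, and apply Lemma \ref{lem:exact}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
Let $A$ be a needle set. In case (2), Theorem \ref{th:size}(1) gives $\mu(A)\le K\omega(r)$ for all small $r$, so $\mu(A)=0$. The same argument applies to $\Leb^d$. Since needle sets in $\R$ are finite, needle sets are Lebesgue null in every dimension, and case (1) holds for $d=1$.

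For case (1) with $d\ge2$, we split $A$ according to the last coordinate $v_d$ of $v$. For each $t$, the set $\{x\in A:v_d(x)=0,\ x_d=t\}$ is a needle set in the hyperplane $\{x_d=t\}$, so it is $\Leb^{d-1}$-null. By Fubini's theorem, $A\cap\{v_d=0\}$ is null for $\Leb^{d-1}\otimes\rho$.

It remains to treat the needle sets $A_\theta=A\cap\{|v_d|\ge2\theta|v|\}$ with $\theta>0$. Cover $A_\theta$ as in Theorem \ref{th:size}(1), with $r\le\theta$, keeping only the tubes that meet $A_\theta$. The unit direction $u$ of each axis satisfies $|u_d|\ge\theta$. So every horizontal slice of a tube of radius $\delta_j$ lies in a ball of radius $\delta_j/\theta$, and the heights of the tube fill an interval of length at most $3r$. Thus
\[
(\Leb^{d-1}\otimes\rho)(A_\theta)\le C_d\,\theta^{1-d}K\,\sup_s\rho([s,s+3r]),
\]
where $s$ ranges over a fixed bounded interval. The right side tends to zero with $r$, because $\rho$ has no atoms.
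\end{proof}

\appendix

\section{Covering a needle set by short tubes}

We prove Theorem \ref{th:size}(1). It suffices to treat a needle set $A$ in standard position, and $r\le1$. Below, $C$ denotes constants that depend only on $d$. The inverse of $x\mapsto(a_-(x),a_+(x))$ is uniformly continuous. So we can fix $0<\eps<r/100$ such that, for $x,x'\in A$,
\begin{equation}\label{modulus}
\max_\pm|a_\pm(x)-a_\pm(x')|\le25\eps\quad\Longrightarrow\quad|x-x'|\le r/5 .
\end{equation}
Let $\varphi$ and $\ell_x$ be given by Lemma \ref{lem:phi} for this $\eps$.

\medskip
\noindent\emph{Step 1: a smooth family of segments close to the needles.}
Convolve $\varphi(\cdot,\pm1)$ with an even mollifier of small support, and add $\frac\eps2|w|^2$. This gives smooth, strongly convex functions $f_\pm$ on $\R^{d-1}$ with
\[
f_\pm\ge\varphi(\cdot,\pm1)\ \text{ everywhere},\qquad f_\pm\le\varphi(\cdot,\pm1)+\eps\ \text{ on the unit ball}.
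\]
The maps $w_\pm=(\nabla f_\pm)^{-1}$ are diffeomorphisms of $\R^{d-1}$ with symmetric positive definite derivatives. Put
\[
w_t(p)=\lambda_-(t)w_-(p)+\lambda_+(t)w_+(p),
\]
and call the segment $\{(w_t(p),t):|t|\le1\}$ the \emph{leaf} of $p$. The map $w_0$ is strictly monotone, hence injective. As symmetric matrices,
\begin{equation}\label{matrix}
0<Dw_t\le2Dw_0\qquad\text{for }|t|\le1 .
\end{equation}
Every point $(w,t)$ with $|t|<1$ lies on a leaf. Indeed, $\sum_\pm\lambda_\pm(t)f_\pm(b_\pm)$ has a minimum subject to $\sum_\pm\lambda_\pm(t)b_\pm=w$, and at the minimum $\nabla f_-(b_-)=\nabla f_+(b_+)$.

Suppose that $x=(w,t)\in A$ lies on the leaf of $p$, and write $\lambda_\pm=\lambda_\pm(t)\ge\frac14$. Then $\sum\lambda_\pm a_\pm(x)=w=\sum\lambda_\pm w_\pm(p)$ and $\nabla f_\pm(w_\pm(p))=p$. By convexity and \eqref{phi},
\[
\sum_\pm\lambda_\pm f_\pm(w_\pm(p))\le\sum_\pm\lambda_\pm f_\pm(a_\pm(x))\le\ell_x(x)+2\eps .
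\]
The needle $I_x$ makes an angle at most $\pi/4$ with $e_d$. So, by \eqref{phi}, the left side is at least $\ell_x(x)+\sum\lambda_\pm|w_\pm(p)-a_\pm(x)|/\sqrt2$. We conclude that
\begin{equation}\label{close}
|w_\pm(p)-a_\pm(x)|\le12\eps\qquad\text{whenever }x\in A\text{ lies on the leaf of }p.
\end{equation}
In particular, the set $\Pi$ of those $p$ whose leaf meets $A$ is bounded.

\medskip
\noindent\emph{Step 2: tiles adapted to $Dw_0$.}
Take a grid of cubes in $\R^{d-1}$ so fine that the following holds for each of the finitely many cubes $Q$ that meet $\Pi$. On the tripled cube $3Q$, the maps $w_\pm$ oscillate by at most $\eps$, and
\[
\tfrac12M_Q\le Dw_0\le2M_Q,
\]
where $M_Q$ is the value of $Dw_0$ at the center of $Q$. By \eqref{close}, $|w_0|\le2$ on $3Q$.

For each such $Q$, tile $\R^{d-1}$ by the images under $M_Q^{-1/2}$ of the cubes of a grid of side $l$. Keep the tiles $T$ that meet $Q\cap\Pi$. For small $l$ they lie in $3Q$. For each tile choose $p_T\in T\cap\Pi$, and a point $x_T\in A$ on the leaf of $p_T$. Let $t_T$ be the height of $x_T$.

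For $p\in T$ and $|t|\le1$, integrating \eqref{matrix} along $[p_T,p]$ gives $w_t(p)-w_t(p_T)=\bar M(p-p_T)$, with $\bar M$ symmetric and $0\le\bar M\le4M_Q$. Thus $M_Q^{-1/2}\bar MM_Q^{-1/2}$ has norm at most $4$, and
\begin{equation}\label{ellipsoid}
w_t(p)-w_t(p_T)\in E_T:=M_Q^{1/2}\,\overline B(0,4\sqrt d\,l).
\end{equation}
Writing $|\cdot|$ for $(d-1)$-dimensional volume, we have
\[
|E_T|=C\,|T|\det M_Q\le C\int_T\det Dw_0 .
\]
The cubes $3Q$ have bounded overlap, and $w_0$ maps their union injectively into $\overline B(0,2)$. By the change of variables formula,
\begin{equation}\label{total}
\sum_Q\sum_T|E_T|\le C .
\end{equation}

\medskip
\noindent\emph{Step 3: the tubes.}
Let $x=(w_t(p),t)\in A$, and let $T$ be a tile containing $p$. By \eqref{close} and the choice of the cubes, $|a_\pm(x)-a_\pm(x_T)|\le25\eps$. So $|t-t_T|\le r/5$ by \eqref{modulus}. Let $J_T$ be the part of the leaf of $p_T$ at heights within $r/5$ of $t_T$. Then \eqref{ellipsoid} gives
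\[
A\subseteq\bigcup_Q\bigcup_T\bigl(J_T+(E_T\times\{0\})\bigr).
\]
By \eqref{close}, $J_T$ has length at most $r$ and makes an angle at most $r$ with the needle $I_{x_T}$. Cover each ellipsoid $E_T$ by finitely many balls whose radii $\delta_j\le r$ satisfy $\sum_j\delta_j^{d-1}\le C|E_T|$. The sum of $J_T$ and one of these balls lies in an $r$-tube of radius $\delta_j$ whose axis is a translate of $J_T$. By \eqref{total}, these tubes form the required cover. \qed

\end{document}
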